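# Efficient Inference for Low-Rank Regression When the Tangent Space Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual efficiency bound for a linear functional of a low-rank coefficient is computed on the tangent space at the truth. This space cannot be estimated consistently when the signal-to-noise ratio is fixed and the sample size is proportional to the degrees of freedom. We determine the efficiency bound in that regime for Gaussian Tucker regression with Kronecker covariance. The bound applies to every loading, is given by a finite-dimensional variational problem, and is strictly larger than the tangent-space bound. It is attained without knowledge of the covariance, the core or the noise level, and the associated Wald intervals are asymptotically shortest in the normal regime. We also find a sharp threshold below which no honest interval has length of the tangent-space order. For matrices, the bound is approached in polynomial time, and the threshold can lie below the number of parameters.

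*Key words and phrases:* Efficiency bound; Kronecker covariance; Phase transition; Proportional asymptotics; Tucker tensor regression

## 1. Introduction

Regression on matrices and tensors is usually made feasible by a rank constraint. We consider

$$y_i=\langle \mathcal X_i,\mathcal T^*\rangle+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $\mathcal T^*\in\mathbb R^{p_1\times\cdots\times p_K}$ has Tucker rank $(r_1,\dots,r_K)$ and $\mathrm{vec}(\mathcal X_i)$ has unknown covariance $\Sigma=\Sigma_K\otimes\cdots\otimes\Sigma_1$. The model has $\mathrm{df}=\prod_k r_k+\sum_k r_k(p_k-r_k)$ degrees of freedom. The target of inference is

$$\Delta=\langle\mathcal A,\mathcal T^*\rangle$$

for a given loading $\mathcal A\neq0$, such as an entry, a regional average or a contrast.

Ke, Song, Zhao and Wang (2026) project $\Sigma^{-1}\mathrm{vec}(\mathcal A)$ onto the tangent space at $\mathcal T^*$ in the $\Sigma$-metric. Writing $\Phi(\mathcal A)$ for this projection and $\sigma^2$ for the noise variance, they obtain the variance

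$$V_{\rm tan}=\sigma^2\|\Phi(\mathcal A)\|_\Sigma^2/N$$

and show that the resulting interval length is optimal up to a constant. Their procedure starts from a consistent estimator, so at a fixed signal-to-noise ratio it needs $N/\mathrm{df}\to\infty$. In practice this ratio is moderate: their data example has $N=397$ and $\mathrm{df}=51$. This paper asks how precise inference can be when $N/\mathrm{df}$ stays bounded.

### 1.1 Related work

Variances of tangent-space type have been obtained for matrix completion (Chen et al., 2019; Xia and Yuan, 2021), tensor models (Xia, Zhang and Zhou, 2022; Ma and Xia, 2024; Xu, Chen and Han, 2025) and non-isotropic information operators (Li, Simchi-Levi and Sun, 2026). These results assume that the singular subspaces are consistently estimable. Debiasing without consistency is possible (Bellec and Zhang, 2023), but its variance is of the order for an unconstrained coefficient. For a typical loading in our setting, that order is too large by a factor $N^{K-1}$.

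At finite signal strength, Bao, Ding and Wang (2021) derive singular vector distributions, and Montanari and Venkataramanan (2021) construct coordinatewise intervals, both for a directly observed noisy matrix. Agterberg and Vidal (2025) relate matrix sensing to denoising when $N/\mathrm{df}$ is large. We know of no sharp efficiency bound for linear functionals in (1.1) with $N\asymp\mathrm{df}$.

Our proofs use tools developed for Bayes estimation error. Mutual information formulas are known for random linear models (Reeves and Pfister, 2019; Barbier et al., 2019), finite-rank tensor denoising (Chen, Mourrat and Xia, 2022) and extensive-rank matrix sensing (Xu, Maillard, Zdeborová and Krzakala, 2025). Schülke, Schniter and Zdeborová (2016) give predictions at low rank. Our matrix pilot is a variant of the iteration of Romanov and Gavish (2018). These results concern the Frobenius loss and do not determine how well a given functional can be inferred.

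### 1.2 Contributions

(1) We identify a variance $V_\star$ and prove that it is a minimax lower bound, with the exact constant, for squared error and for confidence-interval length. No condition is placed on the loading. Since $V_\star$ exceeds $V_{\rm tan}$, the tangent-space bound is unattainable in this regime.

(2) We show that any rotation-equivariant pilot with a nondegenerate limiting correlation with the true subspaces can be converted into valid inference. With a suitable pilot the result attains $V_\star$, so the unknown covariance, core and noise level cost nothing asymptotically.

(3) We determine exactly when honest intervals of this order exist. For a rank-$r$ matrix with equal whitened singular values, the threshold is $N=r\sqrt{p_1p_2}/R^2$, where $R^2$ is the population coefficient of determination. This can be far smaller than $\mathrm{df}$.

The results require Gaussian design and noise and a fixed, known rank.

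### 1.3 Organization and notation

Section 2 defines the bound and the estimator. Section 3 states the theory, Section 4 evaluates the bound in an example, and Section 5 concludes. All proofs are in the Supplementary Material.

Write $[K]=\{1,\dots,K\}$, $p_S=\prod_{k\in S}p_k$ and $p=p_{[K]}$. The product $\times_k$ runs over all modes unless restricted. $\mathrm{Mat}_S$ is the matricization whose rows are indexed by the modes in $S$. For a tensor $f$, let $\|f\|_\flat$ be the largest operator norm of $\mathrm{Mat}_S(f)$ over nonempty proper sets $S$ of its modes, with $\|f\|_\flat=0$ for vectors. The standard normal density is $\varphi$, and $z$ is its upper $\alpha/2$ quantile.

## 2. Overlap-weighted variance and inference

### 2.1 General setup and the efficiency bound

Write $\mathcal X_i=\mathcal S_i\times_k\Sigma_k^{1/2}$, and whiten the coefficient and the loading:

$$\mathcal T=\mathcal T^*\times_k\Sigma_k^{1/2}=\mathcal G\times_kU_k,\qquad \bar{\mathcal A}=\mathcal A\times_k\Sigma_k^{-1/2}.$$

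Here $U_k^\top U_k=I_{r_k}$ and $\Delta=\langle\bar{\mathcal A},\mathcal T\rangle$. Let $G_k=\mathrm{Mat}_k(\mathcal G)$, $\rho=\|\mathcal G\|_F^2$ and $\gamma_k=\lim p_k/N$. Let $\pi$ be the uniform distribution of $U=(U_1,\dots,U_K)$.

Our benchmark is an oracle that knows $\mathcal G$ and observes each factor in Gaussian noise. For positive definite $\Omega=(\Omega_k)$ and independent standard Gaussian matrices $\Gamma_k\in\mathbb R^{p_k\times r_k}$, put

$$Z_k=U_k+p_k^{-1/2}\Gamma_k\Omega_k^{1/2},\qquad R_\Omega=\langle\bar{\mathcal A},\mathcal G\times_kZ_k\rangle-\Delta=\sum_{\emptyset\ne S\subseteq[K]}\Big\langle f_S,\bigotimes_{k\in S}\mathrm{vec}\,\Gamma_k\Big\rangle .\tag{2.1}$$

The last expansion defines tensors $f_S$ of order $|S|$. With $\bar{\mathcal A}_S=\bar{\mathcal A}\times_{k\notin S}U_k^\top$ and $T_S=\mathrm{Mat}_S(\bar{\mathcal A}_S)\mathrm{Mat}_S(\mathcal G)^\top$, the oracle error has variance

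$$V_\Omega=\sum_{S\neq\emptyset}\|f_S\|_F^2=\sum_{S\ne\emptyset}p_S^{-1}\,\mathrm{tr}\Big\{T_S\Big(\bigotimes_{k\in S}\Omega_k\Big)T_S^\top\Big\}.\tag{2.2}$$

The index $\nu_\Omega=V_\Omega^{-1/2}\max_S\|f_S\|_\flat$ measures its distance from normality. We write $V_I$ when all $\Omega_k=I$. For fixed $\Omega$ we have $V_\Omega\asymp V_I$.

The correct $\Omega$ comes from a variational problem. For $Q=(Q_k)$ with $0\preceq Q_k\prec I_{r_k}$, let

$$e(Q)=\rho-\langle\mathcal G,\mathcal G\times_kQ_k\rangle,\qquad D(Q)=-\sum_k\gamma_k\{\log\det(I-Q_k)+\mathrm{tr}\,Q_k\},$$

$$\Psi(Q)=\log\{1+e(Q)/\sigma^2\}+D(Q).\tag{2.3}$$

Let $Q^\star$ minimize $\Psi$, and set $\tau_\star^2=\sigma^2+e(Q^\star)$. We write $Q^\star\succ0$ if every $Q_k^\star$ is nonsingular. In that case $V_\star$ and $\nu_\star$ denote $V_\Omega$ and $\nu_\Omega$ at

$$\Omega_k^\star=(Q_k^\star)^{-1}-I .$$

**Proposition 1.** (a) Every minimizer of $\Psi$ satisfies

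$$\gamma_kQ_k^\star(I-Q_k^\star)^{-1}=\tau_\star^{-2}\,G_k\Big(\bigotimes_{j\ne k}Q^\star_j\Big)G_k^\top,\qquad k\in[K].\tag{2.4}$$

(b) The minimizer is unique for Lebesgue-almost every $(\mathcal G,\sigma)$.

(c) For $K=2$ it is always unique. Taking $\mathcal G=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_r>0)$, we have $Q_k^\star=\mathrm{diag}\{q_k(\lambda_i,\tau_\star)\}$, where

$$q_k(\lambda,\tau)=\frac{(\lambda^4-\gamma_1\gamma_2\tau^4)_+}{\lambda^2(\lambda^2+\gamma_k\tau^2)},\qquad \psi(\tau^2)=\sum_i\lambda_i^2\{1-q_1(\lambda_i,\tau)q_2(\lambda_i,\tau)\}.$$

The ratio $\{\sigma^2+\psi(\tau^2)\}/\tau^2$ is strictly decreasing and equals one at $\tau_\star$.

### 2.2 The feasible construction

Let $m=\lfloor N/\log N\rfloor$. Set aside disjoint folds $\mathcal D_0,\dots,\mathcal D_K,\mathcal C_1,\mathcal C_2$ of size $m$. The remaining observations, indexed by $1,\dots,n$, form the main sample. We use the covariance estimator of Ke et al. (2026), with a separate fold for each mode:

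$$\widehat\Sigma_k=\Big(\frac1m\sum_{i\in\mathcal D_0}\|\mathcal X_i\|_F^2\Big)^{-(K-1)/K}\frac1m\sum_{i\in\mathcal D_k}\mathrm{Mat}_k(\mathcal X_i)\mathrm{Mat}_k(\mathcal X_i)^\top .$$

Put $\check{\mathcal X}_i=\mathcal X_i\times_k\widehat\Sigma_k^{-1/2}$ and $\check{\mathcal A}=\mathcal A\times_k\widehat\Sigma_k^{-1/2}$.

A *pilot* $\widetilde{\mathcal T}$ is a tensor computed from $(y_i,\check{\mathcal X}_i)_{i\le n}$. We require equivariance: applying mode-wise orthogonal matrices to all covariates applies them to $\widetilde{\mathcal T}$. Let $\widetilde U_k$ contain the leading $r_k$ left singular vectors of $\mathrm{Mat}_k(\widetilde{\mathcal T})$, with ties broken uniformly at random. The pilot *has overlap* $Q$ if $U_k^\top\widetilde U_k\widetilde U_k^\top U_k\to Q_k$ in probability for each $k$.

Projection onto inconsistent subspaces attenuates the coefficient. Algorithm 1 estimates the attenuation and dilates the core to undo it.

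**Algorithm 1** (Dilated estimator)

**Input:** A pilot $\widetilde{\mathcal T}$ and the folds $\mathcal C_1,\mathcal C_2$. **Output:** $\widehat\Delta$ and $\widehat V$.

1. For $a=1,2$, compute $\mathcal Y_a=m^{-1}\sum_{i\in\mathcal C_a}y_i\check{\mathcal X}_i$ and $Y_{ka}=\mathrm{Mat}_k(\mathcal Y_a\times_{j\ne k}\widetilde U_j^\top)$.
2. Set $\mathcal H=\mathcal Y_1\times_k\widetilde U_k^\top$, and let $H_k^+$ be the pseudoinverse of $\mathrm{Mat}_k(\mathcal H)$.
3. Let $\Lambda_k$ be the symmetric part of $(Y_{k1}H_k^+)^\top Y_{k2}H_k^+$, and set $\widehat{\mathcal G}=\mathcal H\times_k\Lambda_k$.
4. With $\widehat T_S=\mathrm{Mat}_S(\check{\mathcal A}\times_{k\notin S}\widetilde U_k^\top)\mathrm{Mat}_S(\widehat{\mathcal G})^\top$, compute
$$\widehat V_S=p_S^{-1}\mathrm{tr}\Big[\widehat T_S\Big\{\bigotimes_{k\in S}(I-\Lambda_k^{+})\Big\}\widehat T_S^\top\Big].$$
5. **Return** $\widehat\Delta=\langle\check{\mathcal A},\widehat{\mathcal G}\times_k\widetilde U_k\rangle$ and $\widehat V=\{\sum_{S\ne\emptyset}(-1)^{|S|+1}\widehat V_S\}_+$.

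The Wald interval is $\widehat\Delta\pm z\widehat V^{1/2}$. The alternating signs remove the bias caused by inserting noisy factors into (2.2).

### 2.3 Pilots for tensors and matrices

*Posterior pilot.* Put independent uniform priors on the factors, on the core in the ball of radius $C_0$, and on the noise level in $[1/C_0,C_0]$. Here $C_0$ is the constant in Assumption 2 below. Let $\widetilde{\mathcal T}$ be the average, over $n-m\le i<n$, of the posterior mean of the coefficient given $(y_j,\check{\mathcal X}_j)_{j\le i}$.

*Shrinkage pilot ($K=2$).* Let $\mathsf s_\tau$ keep the leading $r$ singular components of a matrix and replace each singular value $x$ by

$$x^{-1}\big[\{x^2-(\gamma_1+\gamma_2)\tau^2\}^2-4\gamma_1\gamma_2\tau^4\big]^{1/2}\,1\{x>(\sqrt{\gamma_1}+\sqrt{\gamma_2})\tau\}.$$

This is the shrinker of Gavish and Donoho (2017), computed with $p_k/n$ for $\gamma_k$. Start from $\widetilde{\mathcal T}^0=0$ and $\hat\tau_{-1}^{-2}=0$. Let $\mathbf q_0,\mathbf q_1,\dots$ be the Gram–Schmidt orthonormalization of the successive residual vectors $(y_i-\langle\check{\mathcal X}_i,\widetilde{\mathcal T}^t\rangle)_{i\le n}$. With $\hat\tau_t^2=n^{-1}\sum_{i\le n} y_i^2-\|\widetilde{\mathcal T}^t\|_F^2$, iterate

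$$Y^t=\widetilde{\mathcal T}^t+\frac{\hat\tau_t^2}{\sqrt n}\sum_{s\le t}(\hat\tau_s^{-2}-\hat\tau_{s-1}^{-2})^{1/2}\sum_{i\le n}\mathbf q_{s,i}\check{\mathcal X}_i,\qquad \widetilde{\mathcal T}^{t+1}=\mathsf s_{\hat\tau_t}(Y^t).\tag{2.5}$$

The iteration stops if an expression is undefined.

## 3. Theoretical analysis

### 3.1 General asymptotic theory

**Assumption 1** (Design and noise). The entries of the $\mathcal S_i$ and the variables $\varepsilon_i/\sigma$ are independent $N(0,1)$. The eigenvalues of each $\Sigma_k$ are bounded away from $0$ and $\infty$.

**Assumption 2** (Proportional regime). The order $K\ge2$, the ranks, $\mathcal G$ and $\sigma$ are fixed, each $G_k$ has full row rank, and $0<\gamma_k<\infty$. The ranks are known, as is a constant $C_0>\max(\|\mathcal G\|_F,\sigma,1/\sigma)$.

**Assumption 3** (Uniqueness). The minimizer of $\Psi$ is unique.

By Proposition 1, Assumption 3 holds for all matrices and almost all tensors. The quantities $\Sigma$, $U$ and $\mathcal A$ may vary with $N$. Our upper bounds hold on

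$$\mathcal U_N=\Big\{U:\ \sum_{S\subseteq[K]}N^{-|S|}\|\bar{\mathcal A}_S\|_F^2\le \frac{NV_I}{\log^3N}\Big\}.$$

The sum has $\pi$-mean $O(N^{-K}\|\bar{\mathcal A}\|_F^2)$, while $V_I\ge\rho\|\bar{\mathcal A}\|_F^2/p$. Markov's inequality therefore gives $\pi(\mathcal U_N)\ge1-C\log^3N/N$ for every loading.

**Theorem 1** (Limit law of the dilated estimator). Let Assumptions 1–2 hold, and let the pilot have overlap $Q$ with $0\prec Q_k\prec I$. Put $\Omega_k=Q_k^{-1}-I$. The following hold along every sequence with $U\in\mathcal U_N$.

(a) There is a coupling under which $\widehat\Delta-\Delta=R_\Omega+o_p(V_\Omega^{1/2})$.

(b) If $\nu_\Omega\to0$, then $\widehat V/V_\Omega\to1$ in probability and $\widehat V^{-1/2}(\widehat\Delta-\Delta)\xrightarrow{d}N(0,1)$.

(c) Whether or not $\nu_\Omega\to0$, the interval $\widehat\Delta\pm c(\sum_{S\ne\emptyset}\widehat V_S)_+^{1/2}$ has asymptotic coverage at least $1-\alpha$ and length $O_p(V_I^{1/2})$, for a constant $c=c(\alpha,K)$.

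**Remark 1.** For matrices, $\nu_\Omega\to0$ exactly when $\|\bar{\mathcal A}\|_{\rm op}\ll\|\bar{\mathcal A}\|_F+\sqrt N(\|\bar{\mathcal A}U_2\|_F+\|U_1^\top\bar{\mathcal A}\|_F)$. This covers all loadings of diverging stable rank. For an entry under identity covariance, it requires one of the two relevant factor rows to have norm much larger than $N^{-1/2}$. Otherwise the error contains a product of normal variables.

**Comparison with the tangent-space bound.** By (2.4), the term $S=\{k\}$ of $V_\star$ is asymptotic to

$$\frac{\tau_\star^2}{N}\,\mathrm{tr}\Big[T_{\{k\}}\Big\{G_k\Big(\bigotimes_{j\neq k}Q_j^\star\Big)G_k^\top\Big\}^{-1}T_{\{k\}}^\top\Big].\tag{3.1}$$

The tangent-space calculation corresponds to $\tau_\star=\sigma$ and $Q^\star_j=I$. It omits three effects. Unlearned signal adds to the noise, imperfect overlap in the other modes reduces the information, and products of factor errors contribute the terms with $|S|\ge2$.

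**Proposition 2.** Under Assumptions 1–3, $V_{\rm tan}=O(V_I)$ uniformly on $\mathcal U_N$. If $Q^\star\succ0$, then uniformly on $\mathcal U_N$,

$$V_{\rm tan}\le\{\sigma^2/\tau_\star^2+o(1)\}V_\star,\qquad\text{where }\tau_\star>\sigma .$$

**Optimality.** The next theorem is the main result. Its bounds survive the removal of any vanishing fraction of the parameter values.

**Theorem 2** (Efficiency bound for every loading). Let Assumptions 1–3 hold. Take any sequence of nonzero loadings and any measurable sets $\mathcal V_N$ with $\pi(\mathcal V_N)\to1$. Procedures may depend on $(\Sigma,\mathcal G,\sigma)$. Call an interval *honest* on a set if its minimal coverage there is at least $1-\alpha-o(1)$.

(a) Suppose $Q^\star\succ0$. Then

$$\lim_{L\to\infty}\liminf_{N\to\infty}\ \inf_{\widetilde\Delta}\sup_{U\in\mathcal V_N}\mathbb E_U\min\Big\{\frac{(\widetilde\Delta-\Delta)^2}{V_\star},L\Big\}\ge1.\tag{3.2}$$

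Moreover, there is $\epsilon_N\to0$ such that $\mathcal V_N'=\{U\in\mathcal V_N:\nu_\star\le\epsilon_N\}$ is eventually nonempty and every interval honest on $\mathcal V'_N$ satisfies

$$\liminf_{N\to\infty}\sup_{U\in\mathcal V'_N}\mathbb E_U\min\Big\{\frac{|\mathrm{CI}|}{V_\star^{1/2}},\frac1{\varphi(z)}\Big\}\ge2z .\tag{3.3}$$

(b) Suppose some $Q^\star_k$ is singular. Then every interval honest on $\mathcal V_N$ satisfies

$$\liminf_{N\to\infty}\sup_{U\in\mathcal V_N}\mathbb E_U\min\{|\mathrm{CI}|/V_I^{1/2},L\}\ge(1-\alpha)L\qquad\text{for every }L>0.$$

### 3.2 Verification for tensor and matrix regression

**Theorem 3** (Overlaps of the pilots). Let Assumptions 1–3 hold and $Q^\star\succ0$.

(a) The posterior pilot has overlap $Q^\star$.

(b) If $K=2$, then for every sufficiently large fixed $t$, the pilot $\widetilde{\mathcal T}^{t+1}$ has an overlap $Q^t$, and $Q^t\to Q^\star$ as $t\to\infty$.

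Combining Theorems 1–3 gives the following.

**Corollary 1** (Exact efficiency and sharp threshold). Let Assumptions 1–3 hold, and take any sequence of nonzero loadings.

(a) If $Q^\star\succ0$ and $\mathcal V_N=\mathcal U_N$, Algorithm 1 with the posterior pilot attains equality in (3.2), and its Wald interval attains equality in (3.3). For $K=2$ and any $\eta>0$, a fixed number of steps of (2.5) attains both bounds within a factor $1+\eta$, in polynomial time.

(b) Intervals that are honest on $\mathcal U_N$ and have length $O_p(V_I^{1/2})$ uniformly there exist if and only if $Q^\star\succ0$.

**Remark 2.** For matrices, Proposition 1(c) shows that $Q^\star\succ0$ is equivalent to $\tau_c^2>\sigma^2+\psi(\tau_c^2)$, where $\tau_c^2=\lambda_r^2/\sqrt{\gamma_1\gamma_2}$. With equal singular values and $R^2=\rho/(\rho+\sigma^2)$, this reads $\lim NR^2/(r\sqrt{p_1p_2})>1$. Efficient inference can therefore be possible with $N<\mathrm{df}$.

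## 4. Numerical illustration

Take a square rank-one matrix with $\gamma_1=\gamma_2=\gamma$, $\Sigma=I$ and $\lambda_1=\sigma$, so that $R^2=1/2$. For $\gamma<1/2$, Proposition 1(c) gives $Q_k^\star=q=1-x$, where $x>0$ solves $x^2+(1/\gamma-2)x=1$. On $\mathcal U_N$, the ratio $V_\star/V_{\rm tan}$ tends to $x/(\gamma q)$ for an entry with $\nu_\star\to0$, and to $(q^{-2}-1)/(2\gamma)$ for the trace. Table 1 evaluates these formulas.

Table 1: Limiting overlap and ratio $V_\star/V_{\rm tan}$.

| $N/\mathrm{df}$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| $q$ | 0.38 | 0.59 | 0.84 | 0.94 |
| Entry | 4.85 | 2.83 | 1.55 | 1.17 |
| Trace | 8.78 | 3.83 | 1.70 | 1.21 |

At $N=2\,\mathrm{df}$, Theorem 2 implies that any interval for the trace with the 95% tangent-space length has asymptotic worst-case coverage below 69%.

## 5. Conclusion

When $N\asymp\mathrm{df}$, the precision of inference in low-rank regression is governed by the best achievable subspace overlaps. They determine the efficiency bound and the threshold at which it ceases to be finite.

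Several questions remain open. We do not treat non-Gaussian designs or factors outside $\mathcal U_N$. When the error is not asymptotically normal, we obtain the sharp constant for squared error but only the rate for intervals. For $K\ge3$, we give no polynomial-time implementation of the efficient pilot.

## Supplementary Material

Convergence of random quantities is in probability unless stated otherwise.

### S1. Proofs of Propositions 1 and 2

Put $g(e)=\log(1+e/\sigma^2)$ and $g^*(w)=w\sigma^2-1-\log(w\sigma^2)$. The function $g^*$ is convex, and

$$g(e)=\min_{0<w\le\sigma^{-2}}\{we+g^*(w)\},\quad\text{attained at }w=1/(\sigma^2+e).\tag{S1}$$

*Proof of Proposition 1.* (a) By (S1), a minimizer of $\Psi$ also minimizes $\Psi_w=we+D$ for $w=\tau_\star^{-2}$. As a function of $Q_k$ alone, $\Psi_w$ is strictly convex on $\{Q_k\prec I\}$. Its stationary point solves (2.4) and is positive semidefinite, so it is the constrained minimizer.

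(b) Multiplying (2.4) by $Q_k$ gives

$$\gamma_kQ_k^2(I-Q_k)^{-1}=wG_k\mathrm{Mat}_k(\mathcal G\times_jQ_j)^\top.$$

Since $q^2/(1-q)$ is increasing on $[0,1)$, the pair $(w,\mathcal G\times_jQ_j)$ determines $Q$. The function $\min\Psi$ is locally Lipschitz in $(\mathcal G,\sigma^2)$, hence differentiable almost everywhere. At such a point its gradient equals $(2w(\mathcal G-\mathcal G\times_jQ_j),\,w-\sigma^{-2})$ for every minimizer $Q$. The minimizer is therefore unique. In the same way, $\Psi_w$ has a unique minimizer wherever $\min\Psi_w$ is differentiable in $\mathcal G$.

(c) Fix $w=\tau^{-2}$ and first take $r=1$. The stationarity equations have the solution $0$. Any other solution satisfies the linear equations $1/q_k-1=\gamma_k/(w\lambda^2q_{3-k})$ in $1/q_1,1/q_2$. These have a positive solution exactly when $w^2\lambda^4>\gamma_1\gamma_2$, and then $0$ is not a local minimum. Thus $q_k(\lambda,\tau)$ is the unique minimizer, and the minimum is a $C^1$ function $\phi(\lambda^2)$.

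For general $r$, Horn's inequality gives $\|Q_1^{1/2}\mathcal GQ_2^{1/2}\|_F^2\le\sum_i\lambda_i^2q_{1i}q_{2i}$, where $q_{ki}$ are the decreasing eigenvalues of $Q_k$. Hence $\min\Psi_w=\mathrm{tr}\,\phi(\mathcal G^\top\mathcal G)$, attained at the stated diagonal matrices. This function is differentiable in $\mathcal G$, so there is no other minimizer. It follows that $\tau_\star^2=\sigma^2+\psi(\tau_\star^2)$.

Finally, put $x=\tau^2/\lambda^2$, $a=\gamma_1+\gamma_2$ and $b=\gamma_1\gamma_2$. The ratio $\lambda^2(1-q_1q_2)/\tau^2$ equals $1/x$ if $bx^2\ge1$. Otherwise it equals $(a+3bx-b^2x^3)/(1+ax+bx^2)$, whose derivative has numerator

$$3b-a^2-2abx-6b^2x^2-2ab^2x^3-b^3x^4<0.$$

This proves the monotonicity and the uniqueness of $\tau_\star$. ∎

*Proof of Proposition 2.* After whitening, $NV_{\rm tan}/\sigma^2$ is the squared norm of the Euclidean tangent projection of $\bar{\mathcal A}$, namely

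$$\|\bar{\mathcal A}_\emptyset\|_F^2+\sum_k\|(I-U_kU_k^\top)T_{\{k\}}(G_kG_k^\top)^{-1/2}\|_F^2 .$$

The first term is $o(NV_I)$ on $\mathcal U_N$. Drop the projectors and compare the sum with (2.2) and (3.1), using $Q_j^\star\prec I$. The last inequality also gives $e(Q^\star)>0$. ∎

### S2. Two lemmas on multilinear forms

These are versions of the contraction criterion of Nualart and Peccati (2005). A *network* is a loopless multigraph with a tensor $f_v$ at each vertex, having one mode per incident edge. Its value is the full contraction along the edges. By Wick's formula, a joint cumulant of multilinear forms in independent standard Gaussian vectors is a sum of boundedly many connected networks.

**Lemma 1.** A connected network with at least three vertices has absolute value at most $\max_v\|f_v\|_\flat\prod_{v'\ne v}\|f_{v'}\|_F$.

*Proof.* Some vertex $v$ has two distinct neighbors. Contract all edges between $v$ and one neighbor $v'$. This is a matrix product involving a proper matricization of $f_v$, so the result has Frobenius norm at most $\|f_v\|_\flat\|f_{v'}\|_F$. Merge the remaining vertices one at a time, using $\|AB\|_F\le\|A\|_F\|B\|_F$. ∎

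A *diffuse system* is a family of sequences of unit tensors $\mathcal E_j$, on fixed mode sets $B_j\subseteq[K]$, such that $\|\mathcal E_j\|_\flat\to0$ and $\langle\mathcal E_j,\mathcal E_{j'}\rangle\to0$ whenever $j\ne j'$ and $B_j=B_{j'}$. For matrices $Y_k$ with $p_k$ rows and a fixed number of columns, put

$$\xi_j(Y)=\mathcal E_j\times_{k\in B_j}\sqrt{p_k}\,Y_k^\top .$$

**Lemma 2.** Suppose the joint law of $(Y_k)$ is invariant under left multiplication by arbitrary orthogonal matrices $(O_k)$, and $Y_k^\top Y_k\to\Theta_k$. Then the $\xi_j(Y)$ converge jointly in law to independent centered Gaussian tensors with covariances $\bigotimes_{k\in B_j}\Theta_k$.

*Proof.* By invariance we may write $Y_k=\Gamma_k(\Gamma_k^\top\Gamma_k)^{-1/2}(Y_k^\top Y_k)^{1/2}$ with independent standard Gaussian $\Gamma_k$. Thus $\sqrt{p_k}Y_k=\Gamma_k\{\Theta_k^{1/2}+o_p(1)\}$. The entries of the tensors $\mathcal E_j\times_{k\in B_j}\Gamma_k^\top$ are asymptotically orthonormal in $L^2$. Their higher cumulants tend to zero by Lemma 1. ∎

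### S3. Proof of Theorem 1

*Step 1: whitening.* Rescale the $\Sigma_k$ to have equal traces, leaving $\Sigma$ unchanged, and let $W_k=\Sigma_k^{-1/2}\widehat\Sigma_k\Sigma_k^{-1/2}$. Up to an independent scalar $1+O_p(m^{-1/2})$, the $W_k$ are independent weighted Wishart matrices with mean $I$. Each has $mp/p_k$ summands with comparable weights. Hence $\|W_k-I\|_{\rm op}=O_p(m^{-1/2})$, and the law of $(W_k)$ is invariant under $W_k\mapsto O_kW_kO_k^\top$.

The matrix $\widehat\Sigma_k^{-1/2}\Sigma_k^{1/2}$ equals $W_k^{-1/2}$ multiplied on the left by an orthogonal matrix that tends to $I$ in operator norm. By equivariance, dropping this factor changes neither the output nor the overlap. Here and in Section S6 we therefore take

$$\check{\mathcal X}_i=\mathcal S_i\times_kW_k^{-1/2},\qquad\check{\mathcal A}=\bar{\mathcal A}\times_kW_k^{-1/2}.$$

*Step 2: the core.* Let $\bar U_k=W_k^{-1/2}\widetilde U_k$ and $C_k=U_k^\top\bar U_k$, so that $C_kC_k^\top\to Q_k$. Put $\delta_N=\sqrt N/m$, and condition on all data outside $\mathcal C_1\cup\mathcal C_2$.

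The tensor $\mathcal H$ has mean $\mathcal G\times_kC_k^\top$. Its mode-$k$ matricization $\bar H_k$ has full row rank, with smallest singular value bounded below. The matrices $Y_{k1},Y_{k2}$ are independent with mean $W_k^{-1/2}U_kC_k^{-\top}\bar H_k$. Each has $O(N)$ entries, with covariance at most $CI/m$. Therefore

$$Y_{k1}^\top Y_{k2}=\bar H_k^\top(C_k^\top C_k)^{-1}\bar H_k+O_p(\delta_N).$$

Since $\mathcal H$ differs from its mean by $O_p(m^{-1/2})$, we obtain

$$\Lambda_k=(C_k^\top C_k)^{-1}+O_p(\delta_N),\qquad\widehat{\mathcal G}=\mathcal G\times_kC_k^{-1}+O_p(\delta_N).$$

*Step 3: the factors.* Write $\bar U_kC_k^{-1}=U_k+\Xi_k$, with $\Xi_k=0$ if $C_k$ is singular. Then $U_k^\top\Xi_k=0$ and $\Xi_k^\top\Xi_k\to\Omega_k$. The matrix $\Xi_k$ depends only on the column space of $\bar U_k$. By Step 1 and equivariance, the law of $(\Xi_k)$ is invariant under rotations that fix each $U_k$. Paul (2007) uses the same symmetry for sample eigenvectors.

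As in Lemma 2, we may write

$$\Xi_k=p_k^{-1/2}(I-U_kU_k^\top)\Gamma_k\{\Omega_k^{1/2}+o_p(1)\}.$$

Because $U_k^\top\Gamma_k=O_p(1)$, it follows that $\bar U_k=Z_k'C_k'$, where

$$Z_k'=U_k+p_k^{-1/2}\Gamma_kD_k,\qquad D_k\to\Omega_k^{1/2},\qquad C_k'=C_k+O_p(N^{-1/2}).$$

Consequently $\widehat\Delta=\langle\bar{\mathcal A},\mathcal G'\times_kZ_k'\rangle$ with $\mathcal G'=\widehat{\mathcal G}\times_kC'_k=\mathcal G+O_p(\delta_N)$.

We make two replacements. First, on $\mathcal U_N$,

$$\|\bar{\mathcal A}\times_kZ_k'^\top\|_F^2=O_p\Big(\sum_SN^{-|S|}\|\bar{\mathcal A}_S\|_F^2\Big)=o_p(V_I/\delta_N^2),$$

so replacing $\mathcal G'$ by $\mathcal G$ costs $o_p(V_I^{1/2})$. Second, $\langle\bar{\mathcal A},\mathcal G\times_kZ_k'\rangle-\Delta$ is a polynomial in the entries of $(D_k)$ whose coefficients have second moment at most $V_I$. Replacing $D_k$ by $\Omega_k^{1/2}$ also costs $o_p(V_I^{1/2})$. This proves (a).

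*Step 4: the variance.* We have

$$\widehat T_S=\Big(\bigotimes_{k\in S}W_k^{-1/2}\Big)\mathrm{Mat}_S(\bar{\mathcal A}\times_{k\notin S}Z_k'^\top)\,\mathrm{Mat}_S(\mathcal G')^\top\bigotimes_{k\in S}(C_k')^{-\top}$$

and $(C_k')^{-\top}(I-\Lambda_k^+)(C_k')^{-1}\to\Omega_k$. The same two replacements give

$$\widehat V_S=\|\partial_SR_\Omega\|_F^2+o_p(V_\Omega),$$

where $\partial_S$ is the mixed derivative with respect to $(\Gamma_k)_{k\in S}$. Now $\mathbb E\|\partial_SR_\Omega\|_F^2=\sum_{S'\supseteq S}\|f_{S'}\|_F^2$. The alternating sum of these means is $V_\Omega$.

The variance of $\|\partial_SR_\Omega\|_F^2$ is a sum of four-vertex networks. They are connected: the modes in $S$ join the two tensors within each square, and at least one Wick edge joins the two squares. By Lemma 1 this variance is $O(\nu_\Omega V_\Omega^2)$. The lemma also bounds each cumulant of $R_\Omega/V_\Omega^{1/2}$ of order at least three by $O(\nu_\Omega)$. This proves (b).

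For (c), the polynomial $X=\sum_{S\neq\emptyset}\|\partial_SR_\Omega\|_F^2$ has degree at most $2K$ and mean in $[V_\Omega,2^KV_\Omega]$. The inequality of Carbery and Wright (2001) gives $\mathbb P(X\le\epsilon\,\mathbb EX)\le CK\epsilon^{1/(2K)}$. Combine this with Chebyshev's inequality for $R_\Omega$. ∎

### S4. Posterior overlaps

This section adapts the convexity argument of Chen, Mourrat and Xia (2022), the one-sample increments of Reeves and Pfister (2019), and the adaptive interpolation of Barbier et al. (2019).

Let $U\sim\pi$. For $0\le i\le2N$, $s\ge0$ and $h=(h_k)$ with $h_k\succeq0$, let $\mathcal F(i,s,h)$ consist of:

- $i$ observations $(y_j,\mathcal S_j)$;
- $\sqrt{Ns}\,\mathcal T$ in standard Gaussian noise;
- each $\sqrt N\,U_kh_k^{1/2}$ in standard Gaussian noise.

Let $F_N(i,s,h)$ be $2/N$ times the mutual information between $U$ and $\mathcal F$. Put $\mu=\mathbb E(\mathcal T\mid\mathcal F)$ and $M_k=\mathbb E(U_k\mid\mathcal F)$. Conditionally on the regression sample, the last two items form a vector Gaussian channel. Hence $F_N$ is $C^1$ and jointly concave in $(s,h)$, with

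$$\partial_sF_N=\rho-\mathbb E\|\mu\|_F^2,\qquad\nabla_{h_k}F_N=I-\mathbb EM_k^\top M_k$$

(Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). In particular, $F_N$ is uniformly Lipschitz in $(s,h)$. *Replicas* $U^1,U^2,\dots$ are independent draws from the posterior. The true $U$ may be counted as one of them.

**Lemma 3.** Let $x$ be $\mathrm{vec}\,\mathcal T$, or $U_ka$ for a unit vector $a$. Let $\mathcal F_t$ add to $\mathcal F$ the path $(Nux+\sqrt N\mathsf B_u)_{u\le t}$, where $\mathsf B$ is an independent Brownian motion. Put $x_t=\mathbb E(x\mid\mathcal F_t)$ and $\delta=\mathbb E\|x_\epsilon-x_0\|^2$, where $0<\epsilon\le1$. Uniformly over bounded $(s,h)$,

$$\mathbb E\|\mathrm{Cov}(x\mid\mathcal F)\|_{\rm op}+\mathbb E\big|\|x_0\|^2-\mathbb E\|x_0\|^2\big|\le C\{\sqrt\delta+(\epsilon\sqrt N)^{-1}\}.$$

*Proof.* The rescaled endpoint of the path estimates $x$ with error covariance $I/(N\epsilon)$. As in El Alaoui and Montanari (2022), this gives

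$$\mathrm{Cov}(x\mid\mathcal F)\preceq I/(N\epsilon)+\mathrm{Cov}(x_\epsilon\mid\mathcal F).$$

The last matrix has expected trace $\delta$, which bounds the first term.

Let $L_t$ be the log marginal likelihood of $\mathcal F_t$ given the covariates, with the Gaussian channels taken relative to pure noise. By rotation invariance, its conditional law given $U$ does not depend on $U$. It is $C\sqrt N$-Lipschitz in the standardized channel noises. By Jensen's inequality, deleting observation $j$ changes it by at most a constant plus the leave-one-out posterior mean of $(y_j-\langle\mathcal S_j,\mathcal T^1\rangle)^2/(2\sigma^2)$. This is bounded in $L^2$. The Gaussian Poincaré and Efron–Stein inequalities give $\mathrm{Var}\,L_t\le CN$.

By Itô's formula, with $\widetilde{\mathsf B}$ the innovation process,

$$L_\epsilon-L_0=\frac N2\int_0^\epsilon\|x_t\|^2dt+\sqrt N\int_0^\epsilon\langle x_t,d\widetilde{\mathsf B}_t\rangle .$$

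Thus $\epsilon^{-1}\int_0^\epsilon\|x_t\|^2dt$ has standard deviation at most $C/(\epsilon\sqrt N)$. It differs from $\|x_0\|^2$ by at most $C\sqrt\delta$ in $L^1$. ∎

We record a consequence. Suppose $F_N(i_N,s,\cdot)$ converges to a function that is differentiable at $h\succ0$, with gradient $(I-Q_k)$. By concavity, the gradients at $h$ converge. Adding the path for $x=U_ka$ replaces $h_k$ by $h_k+\epsilon aa^\top$, and $\delta$ is the resulting drop in the directional derivative. Hence $\lim_{\epsilon\to0}\limsup_N\delta=0$. Lemma 3 and polarization give

$$M_k^\top M_k,\quad (U_k^1)^\top M_k,\quad (U_k^1)^\top U_k^2\ \longrightarrow\ Q_k .\tag{S2}$$

Inner products of Tucker tensors are polynomials in these matrices. Expanding squares therefore yields

$$\partial_sF_N\to e(Q),\qquad\mathbb E\|\mu-\mathcal G\times_kM_k\|_F^2\to0.\tag{S3}$$

**Lemma 4.** If $i_N/N\to t$, then $F_N(i_N,s,h)$ converges to

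$$F(t,s,h)=\min_Q\{t\,g(e(Q))+s\,e(Q)+\langle h,I-Q\rangle+D(Q)\},$$

where $\langle h,I-Q\rangle=\sum_k\mathrm{tr}\{h_k(I-Q_k)\}$.

*Proof. Step 1: $i=s=0$.* The modes decouple. A matrix with independent $N(0,1/p_k)$ entries can be written $U_kA$, with $A$ symmetric, independent of $U_k$, and $\mathbb E\|A-I\|_F^2=O(1/N)$. If this matrix is the channel input, the information is $\frac{p_k}2\log\det(I+Nh_k/p_k)$. The information about $A$ is at most $\frac N2\mathbb E\|(A-I)h_k^{1/2}\|_F^2=O(1)$. Given $A$, the channel for $U_k$ has parameter $Ah_kA$. The chain rule and the Lipschitz property give

$$F_N(0,0,h)\to F_0(h)=\sum_k\gamma_k\log\det(I+h_k/\gamma_k).$$

Direct calculation shows that $D(Q)=\sup_{h'\succeq0}\{F_0(h')-\langle h',I-Q\rangle\}$. The supremum is attained where $\nabla F_0(h')=I-Q$, and is infinite if some $I-Q_k$ is singular.

*Step 2: $i=0$.* Let $f(s,h)$ be a subsequential limit of $F_N(0,s,h)$. Given $0\prec Q_k\prec I$, take $h'$ as above. At $(0,0,h')$ the modes are independent, so $\partial_sF_N\to e(Q)$. The tangent plane there gives

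$$f(s,h)\le s\,e(Q)+\langle h,I-Q\rangle+D(Q).$$

Conversely, for almost every $h$ the function $f(s,\cdot)$ has a gradient $I-Q$. By (S3), the tangent plane at $(s,h)$ gives

$$F_0(h')\le f(s,h)-s\,e(Q)+\langle h'-h,I-Q\rangle$$

for every $h'$. Taking the supremum over $h'$ gives the reverse inequality for this $Q$. By continuity, $f=F(0,\cdot,\cdot)$.

*Step 3: one observation.* Fix $h$, and write $f_i(s)=F_N(i,s,h)$ and $e_i=f_i'$. With $\epsilon=N^{-1/4}$, put $\delta_i(s)=e_i(s)-e_i(s+\epsilon)$, so that $\int_0^\infty\delta_i\le\rho\epsilon$. We claim that for each $\eta>0$, all large $N$, all $i<2N$ and bounded $s$,

$$|N\{f_{i+1}(s)-f_i(s)\}-g(e_i(s))|\le\eta+C_\eta\delta_i(s).\tag{S4}$$

The left side is bounded. It therefore suffices to show that it vanishes along sequences with $\delta_i(s)\to0$ and $e_i(s)\to e$.

By Lemma 3, the Gram matrix of three centered replicas $\mathcal T^a-\mu$ tends to $eI_3$. Their inner products with $\mathcal S_{i+1}$ thus converge in law to $N(0,eI_3)$. Let $\kappa$ be the conditional density of $\zeta=y_{i+1}-\langle\mathcal S_{i+1},\mu\rangle$ given $(\mathcal F,\mathcal S_{i+1})$, and let $\kappa_\infty$ be the $N(0,\sigma^2+e)$ density. Writing $\kappa(\zeta)$ as an average over a replica and expanding the square gives $\mathbb E\{\kappa(\zeta)-\kappa_\infty(\zeta)\}^2\to0$.

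Since $\kappa$ is uniformly bounded, Fatou's lemma shows that $\liminf\mathbb E\{-\log\kappa(\zeta)\}$ is at least the entropy of $\kappa_\infty$. The Gaussian maximum entropy property gives the matching upper bound. Finally, $N(f_{i+1}-f_i)/2$ equals $\mathbb E\{-\log\kappa(\zeta)\}$ minus the entropy of $\varepsilon_1$. This proves (S4).

*Step 4: interpolation.* Draw $s_{i_N}$ uniformly from $[s,s+\eta]$ and set $s_i=s_{i+1}+w_i/N$. Here $w_i\in(0,\sigma^{-2}]$ is a nondecreasing function of $s_{i+1}$. Each step expands distances, so every $s_i$ has density at most $1/\eta$. Hence $\mathbb E\delta_i(s_{i+1})\le\rho\epsilon/\eta$. Also, $N\{f_i(s_i)-f_i(s_{i+1})\}=w_ie_i(s_{i+1})+O(\delta_i(s_{i+1}))$. Telescoping (S4) gives

$$f_{i_N}(s)=\mathbb E\Big[f_0(s_0)+\frac1N\sum_{i<i_N}\{g(e_i(s_{i+1}))-w_ie_i(s_{i+1})\}\Big]+O(\eta)+o(1).$$

For constant $w_i=w$, each summand is at most $g^*(w)$. For the admissible choice $w_i=1/\{\sigma^2+e_i(s_{i+1})\}$, it equals $g^*(w_i)$, and Jensen's inequality applies. Together these show that

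$$f_{i_N}(s)\to\min_w\{F(0,s+tw,h)+tg^*(w)\}.$$

By (S1), this is $F(t,s,h)$. ∎

Call $h\succ0$ *regular* if $F(1,0,\cdot)$ is differentiable at $h$. Almost every $h$ is regular. The minimizer $Q(h)$ is then unique, since the gradient is $I-Q(h)$. Thus (S2)–(S3) hold with $Q=Q(h)$ whenever $i_N/N\to1$ and $s=0$. Stationarity adds $h_k$ to the right side of (2.4), so $0\prec Q_k(h)\prec I$. By Assumption 3 and compactness, $Q(h)\to Q^\star$ as $h\to0$.

### S5. Proof of Theorem 2

We reduce an arbitrary loading to a polynomial in asymptotically Gaussian coordinates. We then shift the prior far enough along finitely many coordinates that the polynomial is locally linear.

Take $\|\bar{\mathcal A}\|_F=1$. Let $\Omega^0=\Omega^\star$ in case (a), let $\Omega^0_k=I$ in case (b), and write $V=V_{\Omega^0}$. It suffices to prove the risk bounds along a further subsequence of any given subsequence.

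*Step 1: decomposition of the loading.* This is a limiting form of the regularity decomposition of De and Servedio (2014). Given a diffuse system, call a loading *simple* if it is a finite sum $\sum_\varpi a_\varpi\bigotimes_{j\in\varpi}\mathcal E_j$ with fixed coefficients, where each $(B_j)_{j\in\varpi}$ partitions $[K]$. We claim that, along a subsequence and for some countable diffuse system, there are simple loadings $\bar{\mathcal A}'$ with $\lim_N\|\bar{\mathcal A}-\bar{\mathcal A}'\|_F$ arbitrarily small.

Fix a free ultrafilter. Let $\mathbb H_B$ be the Hilbert ultraproduct of the spaces of tensors on modes $B$. Let $\mathbb H_B^\circ$ be the orthogonal complement of all products $x\otimes x'$ over proper splittings of $B$. Its elements satisfy $\|\cdot\|_\flat\to0$ along the ultrafilter. By induction on $|B|$, products of elements of the spaces $\mathbb H^\circ_{B'}$ over partitions of $B$ span a dense subspace of $\mathbb H_B$. Hence $\bar{\mathcal A}$ lies in the closed span of countably many such products. Orthonormalize their factors within each $\mathbb H^\circ_{B'}$. Only countably many limits are involved, so a diagonal argument gives the subsequence.

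*Step 2: the limiting posterior.* Fix a regular $h$ and give the statistician $\mathcal F(N,0,h)$, which can only reduce the risk. Put $\Omega_k^h=Q_k(h)^{-1}-I$. For any $\Omega$, put

$$\Omega_{(j)}=\bigotimes_{k\in B_j}(I+\Omega_k)-I.$$

In the *limit model*, $\xi_j\sim N(0,I)$ and $\omega_j^h\sim N(0,\Omega^h_{(j)})$ are all independent, and one observes $\zeta_j=\xi_j+\omega_j^h$. Two posterior replicas of $\xi_j$ have cross-covariance $\bigotimes_{k\in B_j}Q_k(h)$. By (S2) and Lemma 2, applied to $Y_k=(U_k^1,\dots,U_k^l)$, the $\xi_j(U^a)$ converge jointly in law to these replicas.

For a simple loading,

$$\sqrt p\,\Delta=P(\xi(U)),\qquad P(\xi)=\sum_\varpi a_\varpi\Big\langle\mathcal G,\bigotimes_{j\in\varpi}\xi_j\Big\rangle.$$

Define $v(\xi)=\mathrm{Var}\{P(\xi+\omega)\mid\xi\}$, with independent $\omega_j\sim N(0,\Omega^0_{(j)})$. Let $Z^1,Z^2$ be conditionally independent copies of $Z$ in (2.1), with $\Omega=\Omega^0$. Lemma 2 shows that $(\xi(U),\xi(Z^1),\xi(Z^2))$ converges in law to $(\xi,\xi+\omega^1,\xi+\omega^2)$. All moments converge too, because even moments of spherical multilinear forms are bounded by those of Gaussian forms. Therefore

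$$\mathbb E\{pV-v(\xi(U))\}^2=\mathbb E\prod_{a=1}^2\big[\{P(\xi(Z^a))-P(\xi(U))\}^2-v(\xi(U))\big]\to0.\tag{S5}$$

For every loading, $\mathbb E_\pi(p\Delta^2)=\rho\|\bar{\mathcal A}\|_F^2$ and $\mathbb E_\pi(pV)\le C\|\bar{\mathcal A}\|_F^2$. Moreover, $\Delta$ is linear and $V^{1/2}$ is a seminorm in the loading. In the limit model, $\mathbb EP^2=\rho\sum a_\varpi^2$ and $\mathbb Ev\le C\sum a_\varpi^2$. The coefficients of the approximations in Step 1 thus converge in $\ell^2$ to a unit vector, which defines $P$ and $v$ for $\bar{\mathcal A}$ itself. For all $J$ and $l$,

$$\big(\xi_{\le J}(U^a),\sqrt p\,\Delta(U^a),\sqrt{pV(U^a)}\big)_{a\le l}\xrightarrow{d}\big(\xi^a_{\le J},P(\xi^a),\sqrt{v(\xi^a)}\big)_{a\le l}.$$

Convergence of exchangeable sequences is equivalent to convergence in distribution of their directing measures (Kallenberg, 2005, Chapter 3). Hence the posterior law of this triple converges in distribution to its posterior law in the limit model.

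*Step 3: a direction.* Let $d=\max\{|\varpi|:a_\varpi\ne0\}$, and let $P_d$ be the part of $P$ of degree $d$. Note that $v\ge\mathbb EP_d(\omega)^2>0$. For $\theta=(\theta_1,\dots,\theta_J,0,\dots)$, let $\beta_j=\nabla_jP_d(\theta)$ and

$$u_h=\sum_{j\le J}\beta_j^\top\Omega^h_{(j)}\beta_j,\qquad u_0=\sum_{j\le J}\beta_j^\top\Omega^0_{(j)}\beta_j,\qquad\bar u=\sum_{j>J}\beta_j^\top\Omega^0_{(j)}\beta_j .$$

If $\theta_1,\dots,\theta_J$ are standard Gaussian, orthogonality gives

$$\mathbb Eu_h=\sum_{\varpi\subseteq[J],\,|\varpi|=d}a_\varpi^2\sum_{j\in\varpi}\mathrm{tr}\{\Omega^h_{(j)}\mathrm{Mat}_{B_j}(\mathcal G)\mathrm{Mat}_{B_j}(\mathcal G)^\top\},$$

and likewise for $u_0$. Also, $\mathbb E\bar u\le C\sum_{\varpi\not\subseteq[J]}a_\varpi^2\to0$ as $J\to\infty$. Fix $\eta>0$ and put $\varkappa^2=u_h/(u_0+\bar u)$.

In case (a), these expectations show that some $J$ and $\theta$ satisfy $\bar u<\eta u_0$. Since $\Omega^h\to\Omega^0$, we can then choose $h$ so that $|\varkappa^2-1|\le2\eta$.

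In case (b), every partition has a block $B_j$ containing a mode $k$ with $Q_k^\star$ singular. The corresponding trace is at least $\mathrm{tr}(\Omega_k^hG_kG_k^\top)$, which diverges as $h\to0$. We can therefore choose $h$, $J$ and $\theta$ with $\varkappa^2>1/\eta$.

*Step 4: the prior.* Let $w_t$ be the density, relative to the standard Gaussian law of $\xi_{\le J}$, of the uniform law on the cube with center $t^2\theta$ and side $t$. For fixed $t$, it is bounded and almost everywhere continuous. Define

$$d\pi_t\propto w_t(\xi_{\le J}(U))\,d\pi .$$

As $N\to\infty$, the normalizing constant tends to one and $\pi_t(\mathcal V_N)\to1$.

Tilt the limit model by $w_t$, and view $P$ as a polynomial in $\xi_{\le J}$. Its coefficients are square-integrable functions of $\xi_{>J}$. They are constant for monomials of degree $d$ and affine for monomials of degree $d-1$. With $c_t=t^{2(d-1)}$, it follows that as $t\to\infty$,

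$$c_t^{-1}\{P(\xi+\omega)-P(\xi)\}-\sum_j\langle\beta_j,\omega_j\rangle\to0\ \text{ in }L^2,\qquad c_t^{-2}v(\xi)\to u_0+\bar u .\tag{S6}$$

Now reveal $\xi_{>J}$ as well. The posterior of $\xi_{\le J}$ is Gaussian, centered at $\zeta_{\le J}$ with covariances $\Omega^h_{(j)}$, and truncated to the cube. The truncation is negligible as $t\to\infty$. The same expansion shows that the posterior of

$$c_t^{-1}\big(P(\xi)-P(\zeta_{\le J},\xi_{>J}),\ \sqrt{v(\xi)}\big)$$

converges to $N(0,u_h)\otimes\delta_{\sqrt{u_0+\bar u}}$.

*Step 5: Bayes risks.* For a target $x$ and a scale $b>0$, consider either of the bounded losses

$$\min\{(a-x)^2/b^2,L\},\qquad 1\{x\notin\mathrm{CI}\}+\min\{c|\mathrm{CI}|/b,1\}.$$

Let $\mathcal R(\lambda)$ be the minimal integrated loss under a finite measure $\lambda$ for $(x,b)$. Allow estimates and endpoints of closed intervals in $[-\infty,\infty]$, assigning length zero when the endpoints agree. The action space is then compact and both losses are jointly lower semicontinuous. So $\mathcal R$ is lower semicontinuous under weak convergence. It is also invariant under shifts of $x$ and common rescalings of $(x,b)$.

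Up to normalization, the Bayes risk under $\pi_t$ is the expectation under $\pi$ of $\mathcal R$ applied to the posterior weighted by $w_t$. The limiting posterior puts no mass on the boundary of the cube. Step 2 and the portmanteau theorem bound the lower limit in $N$ by the Bayes risk of the tilted limit model. Step 4 then gives

$$\liminf_{t\to\infty}\liminf_{N\to\infty}\ (\text{Bayes risk under }\pi_t)\ \ge\ \mathcal R\{N(0,\varkappa^2)\otimes\delta_1\}.\tag{S7}$$

Since the loss is bounded, the same lower bound holds for the maximal risk over $\mathcal V_N$.

In case (a), let $\eta\to0$. For the first loss, Anderson's lemma gives the value $\mathbb E\min(\chi_1^2,L)$, which proves (3.2). In case (b), take the second loss with $c=1/L$. Its value tends to $1$ as $\varkappa\to\infty$. Subtracting the noncoverage probability proves (b).

*Step 6: restriction to small $\nu_\star$.* In case (a), decompose

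$$\sqrt p\,R_{\Omega^\star}=c_t\sum_{j\le J}\langle\beta_j,\xi_j(Z)-\xi_j(U)\rangle+R'.$$

Consider the coefficient tensors of the first sum in the expansion (2.1). They are finite combinations, with bounded coefficients, of contractions of the $\mathcal E_j$ with columns of the $\sqrt{p_k}U_k$. Up to factors $1+o_p(1)$, these columns are standard Gaussian vectors. With Gaussian vectors, any proper matricization $A$ of such a contraction has $\mathbb E\,\mathrm{tr}(AA^\top)^2$ equal to a sum of connected four-vertex networks in $\mathcal E_j$. By Lemma 1, all these tensors have $\|\cdot\|_\flat=o_p(1)$ under $\pi$, and hence under $\pi_t$. Since $\|\cdot\|_\flat\le\|\cdot\|_F$,

$$\nu_\star\le\{\mathrm{Var}(R'\mid U)/(pV)\}^{1/2}+o_p(1).$$

The argument of (S5) applies equally to $R'$. By (S6), the ratio in braces tends to $\bar u/(u_0+\bar u)<\eta$ as $N\to\infty$ and then $t\to\infty$. Thus $\pi_t(\nu_\star\le2\sqrt\eta)\to1$ in this order of limits.

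For each fixed $\epsilon>0$, (S7) therefore bounds the minimax risk over $\{U\in\mathcal V_N:\nu_\star\le\epsilon\}$ below by $\mathcal R\{N(0,1)\otimes\delta_1\}-o(1)$. This holds along the full sequence, so it remains true for some $\epsilon_N\to0$.

For the interval loss with $c=\varphi(z)$, the optimal action is $[-z,z]$, with value $\alpha+2z\varphi(z)<1$. Subtracting the noncoverage probability and dividing by $\varphi(z)$ proves (3.3). ∎

### S6. Proof of Theorem 3

By Step 1 of Section S3, the law of the overlap does not depend on $U$. We may thus take $U\sim\pi$, independently of $(W_k)$.

*Part (a).* We average predictive densities as in Yang and Barron (1999). Condition on $(W_k)$ with $\|W_k-I\|_{\rm op}\le N^{-1/4}$. For the covariates $\mathcal S_i$, the working prior draws the coefficient $\mathcal G'\times_kW_k^{-1/2}U_k'$ and a noise level $\sigma'$. Let $\tilde\mu_i$ and $\tilde\kappa_i$ be its posterior mean and its predictive density for $y_{i+1}$. Let $\mu_i^h$ and $\kappa_i^h$ be the corresponding true quantities given $\mathcal F(i,0,h)$.

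Restrict $(\mathcal G',\sigma')$ to the $N^{-1/4}$-ball around $(\mathcal G,\sigma)$, which has prior mass $N^{-O(1)}$, and couple $U'=U$. The chain rule and convexity of the Kullback–Leibler divergence give

$$\sum_{i<n}\mathbb E\,\mathrm{KL}(\kappa_i^0\|\tilde\kappa_i)\le C\log N+CnN^{-1/2}=o(m).$$

Put $d_i(h)=N\{F_N(i+1,0,h)-F_N(i,0,h)\}$. Then

$$\mathbb E\,\mathrm{KL}(\kappa_i^h\|\tilde\kappa_i)=\mathbb E\,\mathrm{KL}(\kappa_i^0\|\tilde\kappa_i)+\{d_i(0)-d_i(h)\}/2 .$$

The increments $d_i(h)$ are nonincreasing in $i$, because conditioning reduces entropy. If $h$ is zero or regular, the minimizer in Lemma 4 is unique at $t=1$, so $F(\cdot,0,h)$ is differentiable there. Consequently $d_i(h)\to g(e(Q(h)))$ uniformly over $n-m\le i<n$, where $Q(0)=Q^\star$. The average of $\mathbb E\,\mathrm{KL}(\kappa_i^h\|\tilde\kappa_i)$ over this range thus vanishes as $N\to\infty$ and then $h\to0$ through regular points.

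For densities with second moments $m_2$ and $\tilde m_2$, Cauchy–Schwarz and the Hellinger bound show that the means differ by at most $\{2(m_2+\tilde m_2)\mathrm{KL}\}^{1/2}$. Here the expected second moments are bounded. The difference of means is $\langle\mathcal S_{i+1},\mu_i^h-\tilde\mu_i\rangle$, and $\mathcal S_{i+1}$ is independent of both posterior means. Hence

$$\mathbb E\|\mu_i^h-\tilde\mu_i\|_F\le C\{\mathbb E\,\mathrm{KL}(\kappa_i^h\|\tilde\kappa_i)\}^{1/2}.$$

By (S3) and the martingale property, $\mathbb E\|\mu_i^h-\mu_n^h\|_F^2\to0$ uniformly over the range. Also $\mu_n^h=\mathcal G\times_kM_k+o_p(1)$. Therefore

$$\lim_{h\to0}\limsup_{N\to\infty}\mathbb E\|\widetilde{\mathcal T}-\mathcal G\times_kM_k\|_F=0 .$$

By (S2) and $Q^\star\succ0$, the mode-$k$ matricization of $\mathcal G\times_kM_k$ has the column space of $M_k$, and its $r_k$th singular value is bounded below. Moreover,

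$$U_k^\top M_k(M_k^\top M_k)^{-1}M_k^\top U_k\to Q_k(h).$$

Wedin's theorem and $Q(h)\to Q^\star$ finish the proof of (a).

*Part (b).* We use two facts from Benaych-Georges and Nadakuditi (2012) and Gavish and Donoho (2017). Let $Y=\mathcal T+\tau n^{-1/2}\Gamma$ with $\Gamma$ standard Gaussian. Then $\|\mathsf s_\tau(Y)-\mathcal T\|_F^2\to\psi(\tau^2)$. If $\lambda_r^4>\gamma_1\gamma_2\tau^4$, the leading $r$ singular vectors of $Y$ have overlap $\mathrm{diag}\{q_k(\lambda_i,\tau)\}$.

Both statements are stable under perturbations of $Y$ that are small in operator norm. Indeed, the shrinker is continuous, vanishes up to the noise edge and returns rank at most $r$, and in the second statement there is a spectral gap. This stability also covers repeated $\lambda_i$. The loss converges in mean as well, since $\|Y\|_{\rm op}$ has bounded moments.

Set $\tau_0^2=\sigma^2+\rho$, $\tau_{-1}^{-2}=0$ and $\tau_{t+1}^2=\sigma^2+\psi(\tau_t^2)$. The function $\psi$ is nondecreasing, and strictly increasing near $\tau_\star^2$. By Proposition 1(c), $\tau_t$ decreases strictly to $\tau_\star$.

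Let $\mathbf X$ be the standard Gaussian matrix with rows $(\mathrm{vec}\,\mathcal S_i,\varepsilon_i/\sigma)$. The residual vector at step $t$ is $\mathbf X\mathbf d_t$, where

$$\mathbf d_t=\big(\mathrm{vec}(\mathcal T-\widetilde{\mathcal T}^t\times_kW_k^{-1/2}),\ \sigma\big).$$

Let $(\mathbf v_t)$ be the Gram–Schmidt orthonormalization of $(\mathbf d_t)$. Following Bolthausen (2014), condition on $U$, $(W_k)$ and $(\mathbf X\mathbf v_s,\mathbf X^\top\mathbf q_s)_{s<t}$. This determines $\mathbf v_t$. It leaves standard Gaussian the block of $\mathbf X$ orthogonal to the earlier $\mathbf q_s$ and $\mathbf v_s$. Since $\mathbf X\mathbf v_s\in\mathrm{span}(\mathbf q_0,\dots,\mathbf q_s)$, we get

$$\mathbf X^\top\mathbf q_t=\chi_{n-t}\mathbf v_t+\Big(I-\sum_{s\le t}\mathbf v_s\mathbf v_s^\top\Big)\mathbf g_t,$$

where the $\mathbf g_t$ are independent standard Gaussian vectors, independent of $U$. Thus, in Euclidean norm,

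$$n^{-1/2}\mathbf X^\top\mathbf q_t=\mathbf v_t+n^{-1/2}\mathbf g_t+o_p(1).$$

We show by induction on $t$ that $\langle\mathbf d_s,\mathbf d_{s'}\rangle\to\tau^2_{\max(s,s')}$ for $s,s'\le t$. The case $t=0$ is immediate. Assume the claim for $t$. Then $\|\mathbf d_0-\mathbf d_s\|^2\to\tau_0^2-\tau_s^2$, so $\hat\tau_s\to\tau_s$ for $s\le t$. The limiting Gram matrix is nonsingular, and its Cholesky factorization gives

$$\mathbf d_t=\tau_t^2\sum_{s\le t}(\tau_s^{-2}-\tau_{s-1}^{-2})^{1/2}\mathbf v_s+o_p(1).$$

Let $\Gamma^s$ be the matrix part of $\mathbf g_s$. Substitution in (2.5) shows that $\|Y^t-\bar Y^t\|_{\rm op}\to0$, where

$$\bar Y^t=\mathcal T+\frac{\tau_t^2}{\sqrt n}\sum_{s\le t}(\tau_s^{-2}-\tau_{s-1}^{-2})^{1/2}\Gamma^s .$$

The noise in $\bar Y^t$ has variance $\tau_t^2/n$, and $\bar Y^t$ is sufficient for $\mathcal T$ among $\bar Y^0,\dots,\bar Y^t$. By the quoted facts, $\widetilde{\mathcal T}^{t+1}=\mathsf s_{\tau_t}(\bar Y^t)+o_p(1)$ and $\|\mathbf d_{t+1}\|^2\to\tau_{t+1}^2$.

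By Lemma 4 and the proof of Proposition 1(c), $F(0,s,0)$ is differentiable with derivative $\psi(1/s)$. The Bayes risk given $\bar Y^t$ therefore also tends to $\psi(\tau_t^2)$. By Pythagoras, $\widetilde{\mathcal T}^{t+1}=\mu+o_p(1)$, where $\mu=\mathbb E(\mathcal T\mid\bar Y^0,\dots,\bar Y^t)$. By Lemma 3, the posterior covariance vanishes in operator norm. Each $\widetilde{\mathcal T}^s$ with $s\le t$ is, up to $o_p(1)$, a function of $\bar Y^0,\dots,\bar Y^t$. Hence

$$\langle\mathbf d_{t+1},\mathbf d_s-\mathbf d_{t+1}\rangle=\langle\mathcal T-\mu,\mu-\widetilde{\mathcal T}^s\rangle+o_p(1)\to0 ,$$

which completes the induction.

For large $t$ we have $\lambda_r^4>\gamma_1\gamma_2\tau_t^4$. Then $\widetilde{\mathcal T}^{t+1}$ has overlap $Q^t_k=\mathrm{diag}\{q_k(\lambda_i,\tau_t)\}$, which tends to $Q^\star_k$. ∎

## References

Agterberg, J. and R. Vidal (2025). A high-dimensional statistical theory for convex and nonconvex matrix sensing. arXiv:2506.20659.

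Bao, Z., X. Ding, and K. Wang (2021). Singular vector and singular subspace distribution for the matrix denoising model. *The Annals of Statistics 49*, 370–392.

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences 116*, 5451–5460.

Bellec, P. C. and C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. *The Annals of Statistics 51*, 391–436.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis 111*, 120–135.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics 325*, 333–366.

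Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters 8*, 233–248.

Chen, H.-B., J.-C. Mourrat, and J. Xia (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue 5*, 1161–1189.

Chen, Y., J. Fan, C. Ma, and Y. Yan (2019). Inference and uncertainty quantification for noisy matrix completion. *Proceedings of the National Academy of Sciences 116*, 22931–22937.

De, A. and R. A. Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, pp. 832–841.

El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory 68*, 7423–7426.

Gavish, M. and D. L. Donoho (2017). Optimal shrinkage of singular values. *IEEE Transactions on Information Theory 63*, 2137–2152.

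Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*, 1261–1282.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Ke, B., Z. Song, W. Zhao, and L. Wang (2026). Efficient inference for low-rank regression via covariance-weighted projection. *Statistica Sinica*, doi:10.5705/ss.202026.0222.

Li, J., D. Simchi-Levi, and W. W. Sun (2026). LLM evaluation as tensor completion: Low rank structure and semiparametric efficiency. arXiv:2604.05460.

Ma, W. and D. Xia (2024). Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

Montanari, A. and R. Venkataramanan (2021). Estimation of low-rank matrices via approximate message passing. *The Annals of Statistics 49*, 321–345.

Nualart, D. and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. *The Annals of Probability 33*, 177–193.

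Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica 17*, 1617–1642.

Payaró, M. and D. P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory 55*, 3613–3628.

Reeves, G. and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory 65*, 2252–2283.

Romanov, E. and M. Gavish (2018). Near-optimal matrix recovery from random linear measurements. *Proceedings of the National Academy of Sciences 115*, 7200–7205.

Schülke, C., P. Schniter, and L. Zdeborová (2016). Phase diagram of matrix compressed sensing. *Physical Review E 94*, 062136.

Xia, D. and M. Yuan (2021). Statistical inferences of linear forms for noisy matrix completion. *Journal of the Royal Statistical Society Series B 83*, 58–77.

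Xia, D., A. R. Zhang, and Y. Zhou (2022). Inference for low-rank tensors—no need to debias. *The Annals of Statistics 50*, 1220–1245.

Xu, K., E. Chen, and Y. Han (2025). Statistical inference for low-rank tensor models. arXiv:2501.16223.

Xu, Y., A. Maillard, L. Zdeborová, and F. Krzakala (2025). Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications. arXiv:2503.14121.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics 27*, 1564–1599.
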